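# A Short Proof of Upper Bounds on the ML Decoding Error Probability of Ideal Spinal Codes, with a Noise Condition for Integer Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wu, Jiao, Zhang and Zhang gave a product-form upper bound on the error probability of Spinal codes under maximum likelihood (ML) decoding over the additive white Gaussian noise (AWGN) channel. We give a short proof for ideal Spinal codes, in which distinct message prefixes generate independent symbols. The proof combines one volume estimate with Chebyshev's association inequality. It gives the bound at every noise level when the symbols are uniform on the interval $[0,2^c-1]$, which is the law used in the original volume calculation. For symbols uniform on the integers $\{0,\dots,2^c-1\}$, the bound is false at small noise. We prove it there, with unchanged constants, whenever the noise variance is at least $4^c/(12(2^{c+1}-1))$. The same argument gives the companion bound for the binary symmetric channel (BSC).

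**Index Terms.** Spinal codes, tree codes, ML decoding, finite block-length bounds, correlation inequalities.

## I. Introduction

### A. Background

Spinal codes [1] are rateless codes that achieve capacity over the AWGN channel and the BSC [2]. The encoder hashes successive prefixes of the message, and each hash value seeds a random number generator (RNG). Two codewords therefore agree until the messages first differ, and look independent afterwards. This tree structure suggests an error bound with one factor for each position at which a wrong message can leave the transmitted one.

### B. Literature Review

Yu *et al.* [4] obtained bounds of this form from Gallager's bound and the random coding union (RCU) bound [5]. Li *et al.* [3, Theorem 3] then bounded the AWGN pairwise error probability by the volume of a ball divided by that of a cube. That theorem is our subject. Similar volume estimates for infinite constellations are due to Poltyrev [6] and to Ingber, Zamir and Feder [7].

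The proof in [3] is the only one we know. It applies the chain rule to the decoded segments, and then evaluates a multiple Gaussian integral in hyperspherical coordinates. Two of its steps need repair.

1. In [3, Eq. (17)], an error probability conditioned on earlier correct decisions is equated with an unconditional probability. No justification is given, and the events involved depend on the same noise samples.
2. The volume ratio in [3, Eq. (21)] requires continuously distributed symbols, whereas the encoder in [3] produces integers.

Later work gives other bounds for the AWGN channel [8] and for fading channels [9]. The first step above recurs in [9, Eq. (23)]; we have not been able to consult [8]. The error floor caused by a finite constellation was identified in [10].

### C. Contributions

We prove one inequality for ideal Spinal codes over memoryless channels (Theorem 1). Its proof conditions on the transmitted and received words, so the decoder's earlier decisions never enter. The AWGN bound for continuous symbols and the BSC bound then follow by substitution. No angular coordinates, Jacobians or multiple integrals are needed.

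The AWGN bound cannot be proved for integer symbols at all noise levels, because it contradicts the error floor (Theorem 4). We prove it above an explicit noise threshold, by letting the receiver dither its own copy of the codebook.

The partition of the wrong messages and the volume estimate are taken from [3]. Truncating the union bound before averaging is the RCU idea [5]. Our correlation step is a special case of the usual inductive proof of Harris's inequality [11]. Smoothing an equally spaced input with a uniform variable is an idea of Ozarow and Wyner [12], who used it to bound mutual information.

### D. Organization

Section II fixes the model, and Section III proves the bounds. Section IV discusses the noise condition, and Section V concludes. Three short proofs appear in the appendices.

## II. Preliminaries

### A. Encoding Process of Spinal Codes

Put $K=n/k$ and $q=2^c$. A uniformly distributed $n$-bit message is split into $k$-bit segments, $M=(m_1,\dots,m_K)$. The encoder computes $v$-bit spine values $s_i=h(s_{i-1},m_i)$. Each $s_i$ seeds an RNG, which produces the channel inputs $x_{i,1}(M),x_{i,2}(M),\dots$. Thus $x_{i,j}(M)$ depends only on the prefix $(m_1,\dots,m_i)$.

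We use the random coding idealization of the hash and the RNG. The code is **ideal** if its symbols, indexed by prefix and by $j$, are independent and identically distributed. We call the symbols

- **continuous** if they are uniform on $[0,q-1]$;
- **integer** if they are uniform on $\{0,1,\dots,q-1\}$.

**Remark 1.** The bounds in [3] do not involve $v$, and so also neglect hash collisions. Suppose that $h$ is a uniformly random function, and that distinct seeds give independent uniform streams, independent of $h$. There are fewer than $2^{n+1}$ prefixes, so two spine values collide with probability at most $2^{2n+1-v}$. Given no collision, the code is ideal. Every upper bound below therefore holds for this code after adding $2^{2n+1-v}$.

### B. Rateless Transmission

The transmitter sends $\ell_i\ge0$ symbols from the $i$th spine value, with $\ell_K\ge1$. We call these symbols *block $i$*. The received symbols are $y_{i,j}$.

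Let $\mathcal W_a$ be the set of messages that first differ from $M$ in segment $a$, and put

$$
w_a=|\mathcal W_a|=(2^k-1)2^{n-ak},\qquad L_a=\sum_{i=a}^{K}\ell_i .
$$

### C. Decoding Process of Spinal Codes

Given a cost function $d(y,x)\ge0$, a *minimum-cost decoder* returns a message $M'$ that minimizes

$$
\sum_{i=1}^{K}\sum_{j=1}^{\ell_i}d\big(y_{i,j},x_{i,j}(M')\big).
$$

Ties may be broken in any way. Over the AWGN channel, the cost $(y-x)^2$ gives ML decoding.

We write $P_e$ for the ML error probability, averaged over the message, the code and the noise. Since the message is uniform, no decoder, randomized or not, has average error probability below $P_e$.

## III. Upper Bounds on the Error Probability

### A. A General Bounding Technique

We use Chebyshev's association inequality. If $T$ is a real random variable and $f,g$ are bounded and monotone in the same direction, then

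$$
\mathbb E[f(T)g(T)]\ge \mathbb E f(T)\;\mathbb E g(T). \tag{1}
$$

For opposite directions the inequality reverses. To prove (1), expand $\mathbb E[(f(T)-f(T'))(g(T)-g(T'))]\ge0$, where $T'$ is an independent copy of $T$.

**Theorem 1 (Product bound).** *Send an ideal Spinal code over a memoryless channel, and let*

$$
S_a=\sum_{i=a}^{K}\sum_{j=1}^{\ell_i}d\big(y_{i,j},x_{i,j}(M)\big).
$$

*Let $F_a$ be a nondecreasing function with the following property: against any fixed $L_a$ received symbols, $L_a$ independent code symbols have total cost at most $s$ with probability at most $F_a(s)$. Then the average error probability of the minimum-cost decoder is at most*

$$
1-\prod_{a=1}^{K}(1-\epsilon_a),\qquad \epsilon_a=\mathbb E\min\{1,\,w_aF_a(S_a)\}. \tag{2}
$$

*Proof.* Fix $M$, and condition on its codeword and on the received word. A message in $\mathcal W_a$ shares the first $a-1$ blocks with $M$. It therefore ties or beats $M$ exactly when its last $L_a$ symbols cost at most $S_a$. These symbols are independent of the conditioning. By the union bound, $M$ strictly beats all of $\mathcal W_a$ with conditional probability at least $g_a(S_a)$, where $g_a=1-\min\{1,w_aF_a\}$.

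For different $a$ these events involve disjoint sets of symbols, so they are conditionally independent. Hence

$$
\mathbb P(\text{correct decoding})\ge\mathbb E\prod_{a=1}^{K}g_a(S_a).
$$

The differences $\Delta_b=S_b-S_a$ for $b<a$ involve only blocks before $a$, so they are jointly independent of $S_a$. Both $g_a$ and $G(s)=\mathbb E\prod_{b<a}g_b(s+\Delta_b)$ are nonincreasing, with values in $[0,1]$. By (1),

$$
\mathbb E\prod_{b\le a}g_b(S_b)=\mathbb E\big[G(S_a)g_a(S_a)\big]\ge(1-\epsilon_a)\,\mathbb E\prod_{b<a}g_b(S_b).
$$

Induction on $a$ gives (2). ∎

**Remark 2.** The only hash property listed in [3] is pairwise independence. We use mutual independence only to obtain the product, which is the step asserted in [3, Eq. (17)]. If each competitor's last $L_a$ symbols are merely i.i.d. and independent of the transmitted and received words, the first paragraph of the proof still gives the bound $\sum_a\epsilon_a$.

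### B. The Upper Bound over the AWGN Channel

Inequality (3) below is that of [3, Theorem 3].

**Theorem 2 (AWGN bound).** *Send an ideal Spinal code over the AWGN channel with noise variance $\sigma^2>0$. Suppose that either*

*(i) the symbols are continuous; or*

*(ii) the symbols are integer and $\sigma^2\ge\sigma_c^2:=\dfrac{q^2}{12(2q-1)}$.*

*Then*

$$
P_e\le1-\prod_{a=1}^{K}\big(1-\min\{1,R_a\}\big), \tag{3}
$$

*where*

$$
R_a=w_a\frac{\pi^{L_a/2}L_a}{\Gamma(1+\frac{L_a}2)}\left(\frac{\int_0^{\mathcal D_a}r^{2L_a-1}e^{-r^2/(2\sigma^2)}\,dr}{(q-1)^{L_a}\,\Gamma(1+\frac{L_a}2)\,(2\sigma^2)^{L_a/2}}+\frac{\int_{\mathcal D_a}^{\infty}r^{L_a-1}e^{-r^2/(2\sigma^2)}\,dr}{(2\pi\sigma^2)^{L_a/2}}\right), \tag{3a}
$$

$$
\mathcal D_a=\frac{(q-1)\,\Gamma(1+L_a/2)^{1/L_a}}{\sqrt\pi}. \tag{3b}
$$

The following one-dimensional comparison is needed only for case (ii).

**Lemma 1.** *Let $N\sim\mathcal N(0,\sigma^2)$, and let $U$ be independent of $N$ and uniform on $[-\frac12,\frac12]$. If $0<\theta<1$ and $(1-\theta^2)\sigma^2\ge\frac1{12}$, then*

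$$
\mathbb P(\theta|N-U|>x)\le\mathbb P(|N|>x)\qquad\text{for all }x\ge0 .
$$

*Proof.* See Appendix A. ∎

**Proof of Theorem 2.** Write $L=L_a$, and let $V=\pi^{L/2}/\Gamma(1+L/2)$ be the volume of the unit ball in $\mathbb R^L$. Then (3b) says that $V\mathcal D_a^L=(q-1)^L$.

Let $\rho_a$ be the Euclidean norm of the noise in blocks $a,\dots,K$. The Gaussian density is constant on spheres, and a thin shell has volume $d(Vr^L)$. So $\rho_a$ has density $LVr^{L-1}(2\pi\sigma^2)^{-L/2}e^{-r^2/(2\sigma^2)}$. Formula (3a) is therefore the expectation

$$
R_a=w_a\,\mathbb E\min\{1,(\rho_a/\mathcal D_a)^L\}, \tag{4}
$$

split at $\rho_a=\mathcal D_a$.

*Case (i).* A string of $L$ code symbols is uniform on a cube of volume $(q-1)^L$. It lies in a given ball of radius $\sqrt s$ with probability at most

$$
F_a(s)=\frac{Vs^{L/2}}{(q-1)^L}=(\sqrt s/\mathcal D_a)^L .
$$

Apply Theorem 1 with $d(y,x)=(y-x)^2$, so that $S_a=\rho_a^2$. Since $w_a\ge1$,

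$$
\epsilon_a=\mathbb E\min\{1,w_a(\rho_a/\mathcal D_a)^L\}\le\min\{1,R_a\}. \tag{5}
$$

This proves (3).

*Case (ii).* Let the receiver add an independent copy of $U$ to each symbol in its own copy of the code tree, and decode to the nearest perturbed codeword. This is a randomized decoder for the original code, so it suffices to bound its error probability.

The perturbed code is ideal, and its symbols are uniform on an interval of length $q$. A received symbol arises from a perturbed symbol by rounding to the nearest integer and adding Gaussian noise. This is a memoryless channel. Theorem 1 therefore applies, with

$$
F_a(s)=\frac{Vs^{L/2}}{q^L}=(\theta\sqrt s/\mathcal D_a)^L,\qquad \theta=1-\frac1q .
$$

Here $S_a$ is a sum of $L$ independent copies of $(N-U)^2$.

The condition $\sigma^2\ge\sigma_c^2$ is exactly $(1-\theta^2)\sigma^2\ge\frac1{12}$. Lemma 1, applied to each independent summand, shows that $\theta^2S_a$ is stochastically dominated by $\rho_a^2$. Hence $\epsilon_a$ is at most the expectation in (5), and (3) follows. ∎

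**Remark 3.** In both cases the proof allows $\min\{1,R_a\}$ in (3) to be replaced by the expectation in (5). That expectation is the ML bound of [7, Eq. (3)], at its optimal radius and at point density $w_a/(q-1)^{L_a}$.

### C. The Upper Bound over the BSC

The next inequality is that of [3, Theorem 4].

**Theorem 3 (BSC bound).** *Send an ideal Spinal code with uniform binary symbols over a BSC with crossover probability $p$. Then $P_e\le1-\prod_{a=1}^K(1-\epsilon_a)$, where*

$$
\epsilon_a=\sum_{s=0}^{L_a}\binom{L_a}{s}p^s(1-p)^{L_a-s}\min\left\{1,\;w_a2^{-L_a}\sum_{t=0}^{s}\binom{L_a}{t}\right\}. \tag{6}
$$

*Proof.* See Appendix B. ∎

## IV. The Noise Condition for Integer Symbols

### A. Failure at Small Noise

Some lower bound on $\sigma$ is necessary in case (ii). The reason is the codeword collision effect described in [10].

**Theorem 4 (Failure of the unrestricted bound).** *For an ideal Spinal code with integer symbols over the AWGN channel, $P_e\ge\frac12q^{-\ell_K}$ for every $\sigma>0$. For any fixed code parameters, (3) is false for all sufficiently small $\sigma$.*

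*Proof.* See Appendix C. ∎

When $\sigma<\sigma_c$, the receiver can add independent Gaussian noise of variance $\sigma_c^2-\sigma^2$ before decoding. So (3) holds for integer symbols at every noise level if $\sigma$ is replaced by $\max\{\sigma,\sigma_c\}$ in (3a).

### B. Numerical Examples

Define the signal-to-noise ratio (SNR) as the symbol variance $(q^2-1)/12$ divided by $\sigma^2$. The condition in case (ii) then reads

$$
\mathrm{SNR}\le(2q-1)(1-q^{-2}).
$$

For $c=8$, the value used in the AWGN simulations of [3], this covers all SNRs up to $27$ dB.

For $n=k=c=\ell_1=1$ we have $\mathcal D_1=\frac12$, and (4) gives $R_1\le2\sigma\sqrt{2/\pi}$. Since $P_e\ge\frac14$, inequality (3) fails for $\sigma\le0.15$. By Theorem 2 it holds for $\sigma\ge\frac13$.

## V. Conclusions

For ideal Spinal codes, the product form of the error bounds follows from the independence of disjoint subtrees and from Chebyshev's association inequality. This gives the BSC bound of [3], and its AWGN bound for continuous symbols, at all noise levels. For integer symbols the AWGN bound holds when $\sigma\ge\sigma_c$ and fails when $\sigma$ is small enough. We do not claim that $\sigma_c$ is the smallest possible threshold.

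## Appendix A: Proof of Lemma 1

Let $\varphi$ be the density of $N$. For $z\ge0$ put $t=z/\sigma^2$. By the symmetry of $U$, the density of $N-U$ at $z$ is $\mathbb E\varphi(z+U)=\varphi(z)H(t)$, where

$$
H(t)=\mathbb E\big[e^{-U^2/(2\sigma^2)}\cosh(tU)\big]=\sum_{j\ge0}\frac{\mu_j\,t^{2j}}{(2j)!},\qquad \mu_j=\mathbb E\big[U^{2j}e^{-U^2/(2\sigma^2)}\big].
$$

We have $\mu_{j+1}\le\frac{2j+1}{12}\mu_j$ for all $j$. For $j\ge1$ this follows from $U^2\le\frac14$. For $j=0$ it follows from the reversed form of (1) with $T=U^2$, since $\mathbb EU^2=\frac1{12}$. Comparing coefficients gives $H'(t)\le tH(t)/12$ for $t\ge0$.

Let $Z=|N|/\theta$. The ratio of the density of $|N-U|$ to that of $Z$ is

$$
\lambda(z)=\theta^{-1}H(t)\,e^{-(1-\theta^2)\sigma^2t^2/2}.
$$

Its logarithmic derivative in $t$ is at most $t\big(\frac1{12}-(1-\theta^2)\sigma^2\big)\le0$. So $\lambda$ is nonincreasing, and $\mathbb E\lambda(Z)=1$. The reversed form of (1) gives

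$$
\mathbb P(|N-U|>z)=\mathbb E\big[\lambda(Z)\mathbf 1\{Z>z\}\big]\le\mathbb P(Z>z).
$$

Take $z=x/\theta$. ∎

## Appendix B: Proof of Theorem 3

Use the Hamming distance as the cost. A uniform string of $L_a$ bits lies within distance $s$ of any fixed string with probability

$$
F_a(s)=2^{-L_a}\sum_{0\le t\le s}\binom{L_a}{t}.
$$

The variable $S_a$ is binomial with parameters $L_a$ and $p$, so (2) becomes (6). The ML decoder does at least as well as the minimum-cost decoder. ∎

## Appendix C: Proof of Theorem 4

Pair each message with the one obtained by flipping its last bit. The two codewords share their first $K-1$ blocks, and their last blocks coincide with probability $q^{-\ell_K}$. When they coincide, the two messages induce the same law on the received word, so their error probabilities sum to at least $1$. Averaging over the pairs gives $P_e\ge\frac12q^{-\ell_K}$.

On the other hand, $\rho_a\to0$ in probability as $\sigma\to0$. By (4), every $R_a$ tends to $0$, and so does the right side of (3). ∎
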